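# INVARIANT INTEGRALS FOR PROBLEMS WITH BOUNDED STATE VARIABLES OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

A converse to the sufficiency method of Weierstrass and Hilbert is obtained for smooth control problems with constraints $\psi^\alpha(t,x)\le0$ of arbitrary orders. The extremal considered has a continuous control and free ends off the boundary, and it satisfies a rank condition and the strengthened conditions of Clebsch and Weierstrass. It is shown to be a strong relative minimum if and only if it is supported by an invariant integral with a continuous integrand. Nothing is assumed about the second variation or the structure of the contact set. For constraints of order $q\ge2$ the potential cannot in general be of class $C^1$, but the slope function can be taken Hölder continuous with exponent $(q-1)/(2q-1)$. This exponent is best possible. Normal constrained ends are reduced to free ones.

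## 1. Introduction

Let $R$ be an open set in $txp$ space. An arc is a pair
$$a:\quad x(t),\quad p(t),\qquad t^0\le t\le t^1,$$
with elements $(t,x(t),p(t))$ in $R$, the state $x(t)\in\mathbb R^n$ absolutely continuous and the control $p(t)$ measurable. It is admissible if
$$\dot x=f(t,x,p)\quad\text{a.e.},\tag{1-1}$$
$$\psi^\alpha(t,x(t))\le0,\qquad \alpha=1,\dots,m,\tag{1-2}$$
$$x(t^s)\in\mathcal M_s,\qquad s=0,1,\tag{1-3}$$
and if $L$ is integrable along it. The functional to be minimized is
$$I(a)=g_0(x(t^0))+g_1(x(t^1))+\int_{t^0}^{t^1}L(t,x,p)\,dt.\tag{1-4}$$
A relative minimum is strong or weak according as the competing arcs lie in a neighborhood in $tx$ space or in $txp$ space.

Russak [13] proved a sufficiency theorem for first order constraints by the indirect method of Hestenes and Pennisi, which avoids Hilbert's invariant integral. The later theory has followed that route. It characterizes minima with quadratic growth for constraints of any order, under finiteness and nondegeneracy assumptions on the contacts [2], [3].

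We ask whether an invariant integral exists at all. There are reasons to doubt it. Minimizing arcs merge and branch at the boundary. For constraints of order two or more the adjoint variable can jump, and then it is not the gradient of a $C^1$ function. From order three on, contact points accumulate even in very simple problems [12].

We show that, under the assumptions of §2, the integral exists for every strong minimum, however degenerate. Its *integrand* is continuous even where the gradient of its potential jumps. As in other verification theorems, the potential satisfies a Hamilton–Jacobi inequality, so the integral curves of the slope function need not all be extremals.

The closest earlier results are these. Clarke and Vinter [6] obtained Lipschitz verification functions, and Vinter [14] obtained maximizing sequences of smooth ones. Neither gives a continuous integrand or slope function. For Tonelli problems without constraints, Fathi and Siconolfi [8] and Bernard [1] constructed exact subsolutions of class $C^1$ and $C^{1,1}$. For $\dot x=p$ in a smooth domain, where the constraint has order one, Cannarsa, Capuani and Cardaliaguet [5] proved that the value function is semiconcave with modulus $r^{1/2}$. This suggests our exponent for order one. We know of no corresponding result for higher orders, where the control cannot steer the velocity inward.

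Three known devices are adapted below. They are exact penalization by the distance function [4], the use of a largest semiconvex minorant as in Kryštof's proof of Ilmanen's insertion lemma [11], and the averaging of subsolutions of perturbed problems, in the spirit of Krylov [10].

## 2. Assumptions

All functions, and the manifolds $\mathcal M_s$, are of class $C^\infty$. An end is *free* if $\mathcal M_s$ is open. Set
$$\psi^\alpha_0=\psi^\alpha,\qquad \psi^\alpha_{j+1}=\partial_t\psi^\alpha_j+\partial_x\psi^\alpha_j\,f .$$
We suppose given integers $q_\alpha\ge1$, the *orders*, such that $\psi^\alpha_j$ depends only on $(t,x)$ for $j<q_\alpha$. We write $\phi^\alpha=\psi^\alpha_{q_\alpha}$.

Fix an admissible arc $a_0: x_0(t),p_0(t)$. The functions $g_s$ need be defined only near its ends. Let $T^\alpha$ be the set of times at which $\psi^\alpha=0$ on $a_0$. The following assumptions will be used.

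**(i)** The control $p_0$ is continuous, and every $\psi^\alpha$ is negative at both ends of $a_0$.

**(ii)** For each $t$, the vectors $\phi^\alpha_p(t,x_0(t),p_0(t))$ with $t\in T^\alpha$ are linearly independent.

**(iii)** Put $H(t,x,p,\zeta)=L+\zeta\cdot f$. There are a function $\zeta(t)$ of bounded variation and measures $\mu_\alpha\ge0$ carried by $T^\alpha$ such that along $a_0$
$$d\zeta=-H_x\,dt-\sum_\alpha\psi^\alpha_x\,d\mu_\alpha,\qquad H_p=0,$$
$$\zeta(t^0)+\nabla g_0\perp\mathcal M_0,\qquad \zeta(t^1)-\nabla g_1\perp\mathcal M_1 .$$
The matrix $H_{pp}$ is positive definite at the points $(t,x_0(t),p_0(t),\zeta(t\pm))$. Thus $H_p=0$ has a smooth solution $p=\Pi(t,x,\zeta)$ near the points $(t,x_0(t),\zeta(t\pm))$, equal to $p_0(t)$ at them. In some neighborhood of these points, $\Pi(t,x,\zeta)$ minimizes $H(t,x,p,\zeta)$ among all $p$ with $(t,x,p)\in R$.

**(iv)** An end $t^s$ which is not free is *normal*. That is, on no subinterval with end point $t^s$ do the equations $\dot b=-bf_x$, $bf_p=0$ along $a_0$ have a nonzero solution with $b(t^s)\perp\mathcal M_s$.

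Assumption (iii) is the multiplier rule together with the strengthened conditions of Clebsch and Weierstrass. The last two hold automatically if $f$ is affine in $p$, $L_{pp}>0$, and the $p$-sections of $R$ are convex.

We do not use Russak's form of the Weierstrass condition, inequality (11) of [13]. As printed it forces his $\dot\mu$ to vanish: along $a_0$ its left side is of second order in the control increment, while its right side is of first order wherever $\dot\mu\ne0$.

Parameters and isoperimetric equalities can be adjoined as state variables, and neighborhoods then refer to these variables too. Isoperimetric inequalities and ends on the boundary, which [13] allows, are not treated.

## 3. Definition of an invariant integral and statement of the main results

Let $\mathcal F$ be a neighborhood of $a_0$ in $[t^0,t^1]\times\mathbb R^n$, and let $D$ be the part of $\mathcal F$ where all $\psi^\alpha\le0$. Let $D_0$ consist of the points of $D$ with $t^0<t<t^1$ at which
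$$\psi^\alpha_1=0\quad\text{whenever}\quad \psi^\alpha=0\ \text{ and }\ q_\alpha\ge2 .$$
A solution of (1-1), (1-2) in $\mathcal F$ lies in $D_0$ at all interior times. Let $R_0$ be the set of $(t,x,p)\in R$ with $(t,x)\in D_0$.

An *invariant integral* consists of a continuous *integrand* $N$ on $R_0$ and a continuous *potential* $S$ on $D$ with the following property. Along every solution of (1-1), (1-2) in $\mathcal F$ on an open subinterval, $S(t,x(t))$ is locally absolutely continuous with derivative $N(t,x(t),p(t))$.

When the ends are free, the integral *supports* $a_0$ if
$$L+N\ge0\quad\text{on }R_0,\tag{2-1}$$
$$g_0+S(t^0,\cdot)\ge I(a_0),\qquad g_1\ge S(t^1,\cdot).\tag{2-2}$$
It *supports $a_0$ weakly* if (2-1) is required only near $a_0$ in $txp$ space. A *slope function* is a function $P$ on $D_0$ such that $P(t,x)$ minimizes $(L+N)(t,x,\cdot)$.

For an admissible arc in $\mathcal F$ along which $L+N\ge0$ we have
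$$I(a)-I(a_0)=\big[g_0+S-I(a_0)\big]_{t^0}+\big[g_1-S\big]_{t^1}+\int_{t^0}^{t^1}(L+N)\,dt.\tag{3}$$
So a supported arc is a strong relative minimum, and a weakly supported arc is a weak one. In either case all three terms on the right vanish for $a=a_0$.

Define $\theta=1/2$ if all the orders equal one, and otherwise
$$\theta=\frac{q-1}{2q-1},\qquad q=\max\{2,\min_\alpha q_\alpha\}.\tag{4}$$
For a single constraint of order $1,2,3,4,\dots$ this gives $\frac12,\frac13,\frac25,\frac37,\dots$.

**THEOREM 3.1.** *Let the ends be free and let (i), (ii), (iii) hold. Then $a_0$ is a strong relative minimum if and only if it is supported by an invariant integral. The integral can be chosen with the following properties.*

(A) *$S$ is Lipschitz in $x$, uniformly in $t$. For $t^0<t<t^1$ it is locally Lipschitz in $(t,x)$, and it is locally of class $C^{1,1}$ where in addition all $\psi^\alpha<0$.*

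(B) *There is a slope function $P$ which is $\theta$-Hölder in $x$, uniformly in $t$, and $\theta$-Hölder in $(t,x)$ for $t$ in compact subintervals of $(t^0,t^1)$.*

(C) *There are $c,\epsilon>0$ such that every admissible arc in $\mathcal F$ satisfies*
$$I(a)-I(a_0)\ge c\int_{\{|p-p_0|\le\epsilon\}}|p(t)-P(t,x(t))|^2\,dt .$$

Property (C) replaces quadratic growth, which a degenerate minimum lacks. It shows that all minimizing arcs in a weak neighborhood of $a_0$ obey one Hölder continuous feedback law.

For higher order constraints and weak minima, assumption (iii) can be dropped. Singular arcs are then included.

**THEOREM 3.2.** *Let the ends be free, let (i), (ii) hold, and let all $q_\alpha\ge2$. Then $a_0$ is a weak relative minimum if and only if it is weakly supported by an invariant integral. The integral can be chosen to satisfy* (A).

**THEOREM 3.3.** *Let (i)–(iv) hold. Put $\tau_s=t^s$ at a free end, and otherwise let $\tau_s$ be an interior time sufficiently near $t^s$. There are smooth end costs $\tilde g_0,\tilde g_1$ such that $a_0$ is a strong relative minimum if and only if its restriction to $[\tau_0,\tau_1]$ is supported, for these costs, by an invariant integral with properties* (A), (B), (C).

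**THEOREM 3.4.** *For every $q\ge1$ there is a problem with analytic data, free ends and a single constraint of order $q$, having a strong relative minimum which satisfies (i)–(iii) and for which the following hold.*

(a) *No supporting integral has a slope function which is Hölder in $x$, locally uniformly in $t$, with an exponent greater than $\theta$.*

(b) *If $q\ge2$, no supporting integral has a potential of class $C^1$.*

*With $C^\infty$ data the minimum can be made proper, in such a way that no slope function of a supporting integral is locally Hölder in $(t,x)$ with an exponent greater than $\theta$.*

## 4. Reduction to a normal form

In §§4–7 the ends are free and (i), (ii) hold.

**LEMMA 4.1.** *In proving Theorems 3.1 and 3.2 we may assume that all $m$ vectors $\phi^\alpha_p$ are independent at every point of $a_0$.*

*Proof.* By compactness there are neighborhoods $O^\alpha$ of $T^\alpha$ such that (ii) holds with $O^\alpha$ in place of $T^\alpha$. Choose a smooth function $c_\alpha(t)$ which vanishes near $T^\alpha$ and is positive outside $O^\alpha$.

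Adjoin as states a variable $o^\alpha$ and its first $q_\alpha-1$ derivatives, with free ends. Let its $q_\alpha$th derivative be a new control, and add the square of that control to $L$. Replace $\psi^\alpha$ by $\psi^\alpha+c_\alpha o^\alpha$.

Near $(a_0,0)$ the new constraint is equivalent to the old one, since $\psi^\alpha<0$ along $a_0$ on the support of $c_\alpha$. So minimality is preserved. Assumption (iii), if made, is preserved with zero adjoint variables for the new states.

In a linear relation among the new control gradients, the coefficients with $c_\alpha(t)\ne0$ vanish because of the new controls. The remaining ones vanish because then $t\in O^\alpha$.

An integral for the new problem restricts to one for the old problem on setting the new variables equal to zero. Properties (A)–(C) pass to the restriction of the integral constructed below, because the old and new controls enter $H$ in separate terms. ∎

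**LEMMA 4.2.** *The covectors $\partial_x\psi^\alpha_j$, $0\le j<q_\alpha$, are then independent along $a_0$.*

*Proof.* This is standard (cf. [9]). Freeze the control and put $\mathcal X=\partial_t+f\partial_x$, $\mathcal Y_k=f_{p^k}\partial_x$. Induction on $i$ gives
$$(\operatorname{ad}_{\mathcal X}^i\mathcal Y_k)\psi^\alpha_j=\begin{cases}0,& i+j<q_\alpha-1,\\ (-1)^i\phi^\alpha_{p^k},& i+j=q_\alpha-1.\end{cases}$$
Apply a vanishing combination of the covectors to these fields for $i=0,1,\dots$ in turn. At step $i$ the coefficients with $j=q_\alpha-1-i$ are found to vanish. ∎

Put $y^\alpha_j=\psi^\alpha_j$ for $j<q_\alpha$, and $w^\alpha=y^\alpha_{q_\alpha}=\phi^\alpha$. Complete these to state coordinates $X=(y,z)$ and control coordinates $u=(w,v)$ near $a_0$. One may take $z$ linear in $x$ and $v$ linear in $p$, by choosing continuous complements along $a_0$ and smoothing them in $t$. The constraints become
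$$\dot y^\alpha_j=y^\alpha_{j+1}\quad(0\le j<q_\alpha),\qquad \dot z=F(t,X,u),\tag{5-1}$$
$$y^\alpha_0\le0.\tag{5-2}$$
We call this a *normal form*. The subscript "top" will refer to the coordinates $y^\alpha_{q_\alpha-1}$, and $X_0,u_0$ will denote the elements of $a_0$.

Let $\pi(t)$ solve
$$\dot\pi=-L_z-\pi F_z,\qquad \pi(t^1)=\partial_zg_1$$
along $a_0$. If (iii) holds, $\pi$ is the $z$-part of $\zeta$ in the new coordinates, since $z$ enters neither the equations for $y$ nor (5-2). A Hessian at a critical point transforms as a quadratic form, so (iii) gives
$$(L+\pi\cdot F)_{uu}>0\quad\text{along }a_0.\tag{6}$$

## 5. An auxiliary problem defined for all arcs

In §§5–7 we consider a problem in normal form for which $a_0$ is a weak relative minimum. We assume (6) only if some $q_\alpha=1$.

Let $\delta>0$ be small. Choose a smooth $\tilde\pi$ within $\delta$ of $\pi$ in the $C^1$ norm, and put
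$$G=L+\tilde\pi\cdot F+\dot{\tilde\pi}\cdot z,\qquad G_0=g_0+\tilde\pi(t^0)\cdot z,\qquad G_1=g_1-\tilde\pi(t^1)\cdot z.$$
These functions define the same functional $I$. Choose a smooth solution $(\tilde X,\tilde u)$ of (5-1) at distance less than $\delta^3$ from $a_0$. Write $X'=X-\tilde X(t)$ and $u'=u-\tilde u(t)$.

Let $\bar F,\bar G_0,\bar G_1$ be the first order Taylor polynomials in $(X,u)$ at $(\tilde X,\tilde u)$. Let $\bar G$ be that of $G$ plus $\frac12u'\cdot Qu'$. Here $Q=G_{uu}(t,\tilde X,\tilde u)$ if some $q_\alpha=1$, and $Q=0$ otherwise.

Put $\chi_1=\chi(X'/\delta^2)$ and $\chi_2=\chi(u'/\delta)$, where $\chi$ is smooth, equals one on the unit ball and vanishes outside the ball of radius two. Let $\beta\ge0$ be smooth, convex and radial, with bounded first and second derivatives, and with the closed ball of radius $\delta^3$ as its zero set. For a constant $A$ define
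$$\begin{aligned}F^*&=\bar F+\chi_1\chi_2(F-\bar F), & \ell&=\bar G+\chi_1\chi_2(G-\bar G)+A\beta(u'),\\ \ell_1&=\bar G_1+\chi_1(G_1-\bar G_1), & \ell_0&=\bar G_0+\chi_1(G_0-\bar G_0)+A\beta(X').\end{aligned}\tag{7}$$
These functions agree with $F,G,G_1,G_0$ near $a_0$. Their second derivatives in $(X,u)$, their first derivatives in $X$, and $F^*_u$ are globally bounded.

On the support of $\chi_1\chi_2$ the function $F-\bar F$ is $O(\delta^2)$ and its gradient is $O(\delta)$. Hence, uniformly in $\delta$,
$$F^*_X,\ F^*_u,\ F^*_{uu}=O(1).\tag{8-1}$$
If some $q_\alpha=1$, then on that support $G-\bar G$ is $O(\delta^3)$, its $u$-gradient is $O(\delta^2)$, and its $X$-gradient and $uu$-Hessian are $O(\delta)$. With the definition of $\pi$ this gives, uniformly in $A$,
$$\ell_z=O(\delta),\qquad \partial_z\ell_1=O(\delta),\qquad \ell_{uu}\ge Q-O(\delta).\tag{8-2}$$

An *auxiliary arc* is a solution of (5-1), with $F^*$ in place of $F$, having any initial state and any $u\in L^2$. For such an arc put
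$$J(a)=\ell_0(X(t^0))+\ell_1(X(t^1))+\int\ell\,dt,\qquad b^\alpha(a)=\max_t\,(y_0^\alpha)_+ .$$
Let $\bar a$ be the auxiliary arc obtained by replacing $X'(t^0)$, and each value $u'(t)$, by zero whenever its norm exceeds $2\delta^3$. Put
$$d(a)=|X(t^0)-\bar X(t^0)|+\int|u-\bar u|\,dt .$$

**LEMMA 5.1.** *If $\delta$ is small, there is a constant $K$ such that, for large $A$, every auxiliary arc satisfies*
$$J(a)+K\sum_\alpha b^\alpha(a)\ge I(a_0)+d(a).\tag{9}$$

*Proof.* Let $J^0$ denote $J$ with $A=0$. By (8-1) and Gronwall's inequality, $\bar a$ is within $O(\delta^3)$ of $a_0$.

Lower each initial value $y^\alpha_0(t^0)$ of $\bar a$ by $b^\alpha(\bar a)$ and keep the control. The resulting arc satisfies (5-2) and is still within $O(\delta^3)$ of $a_0$. So $\chi_1\chi_2=1$ along it, and on it $J^0=I\ge I(a_0)$. As the data are Lipschitz in $X$, there is a $K$ with
$$J^0(\bar a)+K\sum b^\alpha(\bar a)\ge I(a_0).$$

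Next, $|X-\bar X|\le Cd(a)$. Apart from the term $\frac12u'\cdot Qu'$, which is no larger on $\bar a$ than on $a$, the data of $J^0$ are Lipschitz in $(X,u)$. Hence
$$J^0(a)+K\sum b^\alpha(a)\ge I(a_0)-Cd(a).$$
Finally $\beta(r)\ge c|r|$ for $|r|\ge2\delta^3$, so that $J-J^0\ge Ac\,d(a)$. ∎

Let $y^I$ be the vector of those $y^\alpha_0$ with $q_\alpha=1$, and let $|y^I_+|$ be the Euclidean norm of its positive part.

**LEMMA 5.2.** *If $\delta$ is small, $A$ is large, and then $M$ is large, every auxiliary arc satisfies*
$$J_M(a):=J(a)+K\sum_{q_\alpha\ge2}b^\alpha(a)+M\int|y^I_+|\,dt\ \ge\ I(a_0).\tag{10}$$

*Proof.* If no order equals one, this follows from (9). Otherwise $Q$ is uniformly positive, and for large $A$
$$J(a)\ge c\|u\|_{L^2}^2+|X(t^0)|-C.\tag{11}$$
As a function of $(X(t^0),u)\in\mathbb R^n\times L^2$, the functional $J$ is continuous and Gateaux differentiable. The other terms of $J_M$ are convex and continuous, because $y$ depends linearly on these variables.

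A subgradient of those terms is given by measures $\mu_\alpha\ge0$ acting on $y^\alpha_0$. For $q_\alpha\ge2$ their mass is at most $K$. For the first order constraints $d\mu^I=M\nu\,dt$, where $\nu(t)$ is a subgradient of $|(\cdot)_+|$ at $y^I(t)$.

Let $\zeta$ solve the adjoint equation of the auxiliary problem with these measures and terminal value $\nabla\ell_1$. The $u$-component of the corresponding subgradient of $J_M$ is
$$\ell_u+\zeta_zF^*_u+(\zeta_{\rm top},0).\tag{12}$$
The adjoint equation shows that the functions
$$\zeta_z,\qquad \zeta^\alpha_{\rm top}\ \ (q_\alpha\ge2),\qquad \zeta^I-M\int_t^{t^1}\nu\tag{13}$$
are bounded and Lipschitz, independently of $M$ and of the arc. Indeed $\mu_\alpha$ acts directly only on the component belonging to $y_0^\alpha$, and each later component of that chain is obtained by one more integration.

By (8) we also have $\zeta_z=O(\delta)$. For small $\delta$, therefore, the matrix $Q^*=\ell_{uu}+\zeta_zF^*_{uu}$ lies between two positive multiples of the identity, for all $(X,u)$ and independently of $M$.

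We first show that $J_M$ attains its minimum. Ekeland's principle [7] gives a minimizing sequence $a_k$ with $J_M(a)\ge J_M(a_k)-k^{-1}\|a-a_k\|$ for all $a$. Hence (12) tends to zero in $L^2$ for suitable subgradients. By (11) and (13), along a subsequence $X$, $\zeta_z$ and $\zeta_{\rm top}$ converge uniformly. Since (12) is strongly monotone in $u$, the controls converge in $L^2$. The limit $a_M$ is a minimizer. On it (12) vanishes for some subgradient, so its control is Lipschitz.

Next we obtain bounds independent of $M$. We have $J_M(a_M)\le J_M(a_0)=I(a_0)$. By (11) the controls are bounded in $L^2$, the states are bounded and equicontinuous, and $\int|y_+^I|\le C/M$. Thus $\max|y^I_+|\to0$ as $M\to\infty$, and (9) gives $d(a_M)\to0$.

For large $M$ it follows that $|X'|\le\delta^2$ on $a_M$. By (i), all components of $y^I$ are then negative, and $\nu=0$, on fixed intervals at both ends.

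Each component of $M\int_t^{t^1}\nu$ is nonnegative, nonincreasing, and constant on the initial interval. It is bounded in $L^2$ by (12) and (13), and hence it is bounded uniformly. By (12) the control is also bounded, independently of $M$.

Differentiating the vanishing expression (12) now gives
$$\ddot y^I=M\,(Q^{*-1})_{II}\,\nu+O(1),$$
where $(Q^{*-1})_{II}$ is the principal block belonging to the first order constraints. Where $|y^I_+|>0$ we have $\nu=y^I_+/|y^I_+|$, and convexity of $|(\cdot)_+|$ gives
$$\frac{d^2}{dt^2}|y^I_+|\ge\nu\cdot\ddot y^I\ge cM-C>0\quad\text{a.e.}$$
So $|y^I_+|$ has no positive maximum, and it vanishes identically. Now (9) yields $J_M(a_M)\ge I(a_0)$. ∎

For the higher order constraints we keep the bound and relax a differential equation instead. Write $X=(\xi,\eta)$, where $\xi$ consists of the $y^\alpha_0$ with $q_\alpha\ge2$ and $\eta$ of all other coordinates. Put
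$$\Omega=\{\xi\le0\},\qquad E=\{\xi=0\}.$$
A *broken arc* on $[t,t']$ consists of a control $u\in L^2$, an arbitrary function $\xi\le0$ of bounded variation, and a solution $\eta$ of its auxiliary differential equations. Its action is
$$\mathcal A=\int_t^{t'}\big(\ell+M|y^I_+|\big)\,d\tau+M\sum_{q_\alpha\ge2}\operatorname{Var}k^\alpha,\qquad k^\alpha(\tau)=y^\alpha_0(\tau)-\int_t^\tau y^\alpha_1 .\tag{14}$$
The variation is the pointwise one on the closed interval. Thus $\mathcal A$ is additive when broken arcs are joined.

**LEMMA 5.3.** *For large $M$, every broken arc on $[t^0,t^1]$ satisfies*
$$\ell_0(X(t^0))+\mathcal A+\ell_1(X(t^1))\ge I(a_0).$$

*Proof.* Take the auxiliary arc with the same initial state and control. It has the same $y^I$. For $q_\alpha\ge2$ its coordinate $y^\alpha_0$ differs from that of the broken arc by $k^\alpha-k^\alpha(t^0)$. Hence it has $b^\alpha\le\operatorname{Var}k^\alpha$, and the two states differ by at most $C\sum\operatorname{Var}k^\alpha$, with $C$ independent of $M$. Apply (10). ∎

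We fix such an $M$, larger than the Lipschitz constants of $\ell_0$ and $\ell_1$.

## 6. Existence of a potential

Give each coordinate $X_i$ an exponent
$$\gamma_i=2\ \text{ for }z,\qquad \gamma_i=\tfrac32\ \text{ for }y^I,\qquad \gamma_i=\frac{2q_\alpha-1}{2q_\alpha-1-j}\ \text{ for }y^\alpha_j,\ q_\alpha\ge2,$$
and put $\rho(h)=\sum|h_i|^{\gamma_i}$. The coordinates of $\xi$ have exponent one. All others have exponents in $(1,2]$.

For each $\alpha$, the $y$-coordinates in $\eta$ form a chain $e_0,\dots,e_{r-1}$ of length $r=\max(1,q_\alpha-1)$. Its variations satisfy $\dot e_i=e_{i+1}$ and $\dot e_{r-1}=\omega^\alpha$, where $\omega$ is the variation of $w$. For $h\in E$ let $h_*$ be the vector of the first members $e_0$ of these chains. Define
$$\Phi(h)=\inf\int_{-\infty}^0\big(|\omega|^2+|h_*(\tau)|\big)\,d\tau,$$
the infimum being over solutions of the chain equations which end at the $y$-part of $h$. Then
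$$\Phi(h)\le C\rho(h).\tag{15}$$
To see this for one chain, put $T=\max_i|e_i|^{1/(2r-i)}$. On $[-T,0]$ take $e_0(\tau)=T^{2r}\mathcal P(\tau/T)$, where $\mathcal P$ is the Hermite polynomial joining zero data to the given data, and take $e_0=0$ before $-T$. The coefficients of $\mathcal P$ are bounded, so the cost is $O(T^{2r+1})$. This is (15).

Let $\Lambda(t)=\Lambda_0e^{\kappa(t-t^0)}$ with $\Lambda_0\ge1$, and let $B>0$. Let $\mathcal K_t$ be the class of real functions $U$ on $\Omega$ such that
$$|U(\xi,\eta)-U(\xi',\eta')|\le M|\xi-\xi'|_1+\Lambda(t)|\eta-\eta'|,\tag{16-1}$$
$$U(X+h)+U(X-h)-2U(X)\ge-\Lambda(t)|h|^2-B\Phi(h),\qquad h\in E.\tag{16-2}$$
This class is closed under translation by vectors of $E$, averaging, addition of constants, and pointwise suprema which are finite valued. Choose $\Lambda_0$ so large that $I(a_0)-\ell_0\in\mathcal K_{t^0}$.

For $t<t'$ put
$$T_{tt'}U(X)=\sup\{U(X(t))-\mathcal A\},$$
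the supremum being over broken arcs on $[t,t']$ with $X(t')=X$.

**LEMMA 6.1.** *The constants $\kappa$ and $B$ can be chosen so that $T_{tt'}U\in\mathcal K_{t'}$ whenever $U\in\mathcal K_t$ and $T_{tt'}U$ is finite.*

*Proof.* Here $C$ is a constant depending only on the auxiliary data and on $M$. We take $\kappa=2C$ and $B=C(1+\Lambda(t^1))$. Fix a broken arc ending at $X$.

Changing the single value $\xi(t')$ to $\xi'$ changes $\mathcal A$ by at most $M|\xi-\xi'|_1$. Next keep $u(\cdot)$ and $\xi(\cdot)$, and solve backward from a new terminal value $\eta'$. The difference $\Delta$ of the states satisfies $|\dot\Delta|\le C|\Delta|$, and $\mathcal A$ changes by at most $C\int|\Delta|$. Since $\frac{d}{d\tau}(\Lambda|\Delta|)\ge C|\Delta|$, we have
$$\Lambda(t)|\Delta(t)|+C\int_t^{t'}|\Delta|\le\Lambda(t')|\eta-\eta'|.$$
This proves (16-1).

For (16-2), choose a control $\omega$ which realizes $\Phi(h)$ within $\varepsilon$, shifted so as to end at time $t'$. Keep $\xi(\cdot)$, and let $X_\pm$ be the broken arcs with controls $u\pm(\omega,0)$ which end at $X\pm h$. Put
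$$h(\tau)=\tfrac12(X_+-X_-),\qquad e(\tau)=X_++X_--2X,\qquad \Theta=|h(\tau)|^2+|e(\tau)| .$$
The $y$-part of $e$ vanishes, and that of $h(\tau)$ is the chosen solution of the chain equations. The part of this solution before time $t$ competes for $\Phi(h(t))$. Therefore
$$\Phi(h(t))+\int_t^{t'}\big(|\omega|^2+|h_*|\big)\le\Phi(h)+\varepsilon.\tag{17}$$

Expand $F^*$ and $\ell$ about the midpoint $(X+e/2,u)$. The bounds stated after (7) give
$$|\dot\Theta|\le C(\Theta+|\omega|^2),\qquad \mathcal A_++\mathcal A_--2\mathcal A\le C\int_t^{t'}\big(\Theta+|\omega|^2+|h_*|\big).\tag{18}$$
The term $|h_*|$ accounts for both penalties in (14). The first inequality implies
$$\Lambda(t)\Theta(t)+C\int_t^{t'}\Theta\le\Lambda(t')|h|^2+C\Lambda(t^1)\int_t^{t'}|\omega|^2.\tag{19}$$
Using (16) for $U$ at the same midpoint, we get
$$U(X_+(t))+U(X_-(t))-2U(X(t))\ge-\Lambda(t)\Theta(t)-B\Phi(h(t)).$$
Together with (17)–(19) this yields
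$$T_{tt'}U(X+h)+T_{tt'}U(X-h)-2\,[U(X(t))-\mathcal A]\ge-\Lambda(t')|h|^2-B(\Phi(h)+\varepsilon).$$
Take the supremum over the broken arc and let $\varepsilon\to0$. ∎

**THEOREM 6.1.** *There is a function $\hat S$ on $[t^0,t^1]\times\Omega$ with the following properties.*

(a) *It is Lipschitz in $X$, uniformly in $t$. For $X$ in a bounded set, $\hat S+Ct$ is nondecreasing in $t$ for some $C$.*

(b) *For every coordinate $X_i$ of $\eta$, the derivative $\partial_i\hat S$ exists and*
$$|\partial_i\hat S(t,X_1)-\partial_i\hat S(t,X_2)|\le C\rho(X_1-X_2)^{1-1/\gamma_i},\qquad X_1,X_2\in\Omega.\tag{20}$$

(c) *It satisfies (2-2) near the ends of $a_0$. Along every solution of (5) on a subinterval $[t,t']$, in a fixed weak neighborhood of $a_0$,*
$$\hat S(t,X(t))-\hat S(t',X(t'))\le\int_t^{t'}L\,d\tau.\tag{21}$$

*Proof.* Let $V(t,X)$ be the infimum of $\mathcal A+\ell_1(X(t^1))$ over broken arcs starting at $(t,X)$. By Lemma 5.3 it is finite and $V(t^0,\cdot)\ge I(a_0)-\ell_0$. By additivity, $T_{tt'}V(t,\cdot)\le V(t',\cdot)$. Lemma 6.1 with time reversed, applied to $-\ell_1$, gives
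$$V(t,X+h)+V(t,X-h)-2V(t,X)\le\rho_1(h):=C(|h|^2+\rho(h)),\qquad h\in E.\tag{22}$$

Let $W(t,\cdot)$ be the largest member of $\mathcal K_t$ which does not exceed $V(t,\cdot)$. It exists because $T_{t^0t}(I(a_0)-\ell_0)$ is one such member. In particular
$$W(t^0,\cdot)\ge I(a_0)-\ell_0,\qquad W(t^1,\cdot)\le\ell_1 .$$
We use the maximality of $W$ twice.

First, $T_{tt'}W(t,\cdot)$ does not exceed $V(t',\cdot)$, and it belongs to $\mathcal K_{t'}$ by Lemma 6.1. So it does not exceed $W(t',\cdot)$. This says that along all broken arcs
$$W(t,X(t))-W(t',X(t'))\le\mathcal A.\tag{23}$$

Second, for fixed $h\in E$, the function
$$\tfrac12\,[W(t,\cdot+h)+W(t,\cdot-h)-\rho_1(h)]$$
belongs to $\mathcal K_t$, and by (22) it does not exceed $V(t,\cdot)$. So it does not exceed $W(t,\cdot)$. Combining this with (15) and (16-2), and using (16-1) for $|h|\ge1$, we obtain
$$|W(t,X+h)+W(t,X-h)-2W(t,X)|\le C\rho(h),\qquad h\in E.\tag{24}$$

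Put $\hat S=W+\tilde\pi(t)\cdot z$. Then (c) follows from (23) and the end inequalities for $W$. Property (a) follows from (16-1) and from (23) for broken arcs with $u=0$ and constant $\xi$.

To prove (b), let $W_r$ be the difference quotient of $W$ in $X_i$ with step $r>0$. By (24), $|W_{2r}-W_r|\le Cr^{\gamma_i-1}$. Since $\gamma_i>1$, the quotients with steps $2^{-k}r$ converge uniformly. Hence $\partial_iW$ exists and is continuous in $X$, and
$$|W_r-\partial_iW|\le Cr^{\gamma_i-1}.$$

A mixed second difference with steps $h,h'\in E$ is the difference of two symmetric second differences with steps $(h\pm h')/2$. It is therefore at most $C(\rho(h)+\rho(h'))$ in absolute value. The same bound holds when $h'$ is in the direction of $\xi$, by (16-1). It follows that
$$|\partial_iW(t,X_1)-\partial_iW(t,X_2)|\le C\,\frac{r^{\gamma_i}+\rho(X_1-X_2)}{r}.$$
The choice $r^{\gamma_i}=\rho(X_1-X_2)$ gives (20). ∎

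## 7. Continuity of the integrand

Theorem 6.1 gives no derivatives in $t$ or $\xi$. To obtain them we apply it to a larger problem, in which the clock and the scale of each constraint may vary, and then average. The minimum of the larger problem is never proper, so it matters that Theorem 6.1 allows degenerate minima.

Let $\sigma$ be a small number, and let $\lambda^\alpha$ be a polynomial of degree less than $q_\alpha$ with small coefficients. Introduce a new time $\tau\in[t^0,t^1]$ and new constraint functions by
$$t=\tau+\sigma(\tau-t^0)(t^1-\tau),\qquad Y^\alpha_0=e^{\lambda^\alpha(\tau)}y^\alpha_0 .\tag{25}$$
Along an arc, the successive $\tau$-derivatives of $Y^\alpha_0$ have the form
$$Y^\alpha_j=\sum_{i\le j}c^\alpha_{ji}(\tau,\sigma,\lambda)\,y^\alpha_i,\qquad j\le q_\alpha .$$
The triangular matrices $c^\alpha$ are smooth, and they equal the identity when $\sigma=\lambda=0$.

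Regard $\sigma$ and the coefficients of $\lambda$ as constant states with free ends, and put $Z=(z,\sigma,\lambda)$. With time $\tau$, states $(Y,Z)$ and controls $(Y^\alpha_{q_\alpha},v)$, the problem is again in normal form.

The arc $(a_0,0,0)$ is a weak relative minimum of this problem. Indeed $u_0$ is uniformly continuous, so a nearby admissible arc represents an admissible arc near $a_0$ with the same cost. Condition (6) is inherited, because the equation for the $z$-part of $\pi$ is unchanged and the new states have zero dynamics.

Let $\hat S(\tau,Y,Z)$ be given by Theorem 6.1 for this problem. It is a Borel function by (a). Let $\vartheta(\sigma,\lambda)$ be a smooth probability density with small support about the origin, and define
$$S(t,X)=\int\vartheta(\sigma,\lambda)\,\hat S(\tau,Y,Z)\,d\sigma\,d\lambda,\tag{26}$$
where $\tau,Y,Z$ are the above functions of $t,X,\sigma,\lambda$.

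For each $(\sigma,\lambda)$ the function being averaged has properties (a) and (c) of Theorem 6.1 for the original problem, with uniform constants and neighborhoods. Hence $S$ has them too.

By (a), $S$ has one-sided limits at $t^0$ and $t^1$, locally uniformly in $X$, and
$$S(t^0+,\cdot)\ge S(t^0,\cdot),\qquad S(t^1-,\cdot)\le S(t^1,\cdot).$$
We redefine $S$ at the ends by these limits. This preserves (2-2).

**LEMMA 7.1.** *For $t^0<t<t^1$ and $X\in\Omega$ near $a_0$, the following hold.*

(a) *$S$ is locally Lipschitz, and $S_t$, $S_\eta$ exist and are continuous.*

(b) *If $q_\alpha\ge2$, then $\partial S/\partial y^\alpha_0$ exists, is bounded and is continuous where $y^\alpha_0<0$.*

(c) *$S$ is locally of class $C^{1,1}$ where all $y^\alpha_0<0$.*

(d) *$S_z$ and $S_{\rm top}$ are $\theta$-Hölder in $X$, uniformly in $t$, and $\theta$-Hölder in $(t,X)$ on compact subintervals.*

*Proof.* For interior $t$ we may use $\tau$ in place of $\sigma$ as a variable of integration in (26), since
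$$\sigma=\frac{t-\tau}{(\tau-t^0)(t^1-\tau)} .$$
The new kernel is smooth and compactly supported, and $Y,Z$ are smooth in $(t,X,\tau,\lambda)$. So $S$ is locally Lipschitz.

The only arguments in which $\hat S$ may fail to be differentiable are $\tau$ and the $Y^\alpha_0$ with $q_\alpha\ge2$. By (25), these now involve neither $t$ nor $\eta$. Differentiation under the integral proves (a).

If $y^\alpha_0<0$, replace in addition the constant coefficient $\lambda^\alpha_0$ by the variable $\lambda^\alpha_0+\log(-y^\alpha_0)$. Then $Y^\alpha_0$ no longer involves $y_0^\alpha$, and we may differentiate in $y_0^\alpha$. The derivative is bounded because $S$ is Lipschitz in $X$. This proves (b).

Suppose all $y^\alpha_0<0$, and fix $(t,X,\tau)$. The first $q_\alpha$ Taylor coefficients of $\lambda^\alpha$ at $\tau$ are those of $\log(Y^\alpha_0/y^\alpha_0)$. Hence $\lambda\mapsto Y$ is a diffeomorphism onto the set where all $Y^\alpha_0<0$. With $(\tau,Y)$ as variables of integration, $(t,X)$ enters only through a smooth kernel and through $Z$. By (20), $\hat S_Z$ is Lipschitz in $Z$. This proves (c).

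Finally, since the $c^\alpha$ are triangular, (26) expresses $S_z$ and $S_{\rm top}$ as averages of $\hat S_z$ and $\hat S_{\rm top}$ with smooth weights. The exponent $1-1/\gamma_i$ in (20) is $1/2$ for $z$. For a top coordinate it is $1/3$ if $q_\alpha=1$, and $(q_\alpha-1)/(2q_\alpha-1)$ otherwise.

On bounded sets $\rho(h)\le C|h|$, and $\rho(h)\le C|h|^{3/2}$ if all orders equal one. This gives the estimate in $X$. Substituting $\tau$ for $\sigma$ in these averages gives the estimate in $(t,X)$. ∎

Thus $S$ is continuous on $D$ and has property (A). By continuity, (21) holds for $S$ up to the ends.

Let $\dot X_i(t,x,p)$ denote the derivative of the coordinate $X_i$ along (1-1). It is defined for all $p$ with $(t,x,p)\in R$, not only for $p$ near $p_0$. On $R_0$ put
$$N=S_t+\sum_iS_{X_i}\,\dot X_i(t,x,p).\tag{27}$$
For $q_\alpha\ge2$, the term $(\partial S/\partial y_0^\alpha)\,y_1^\alpha$ is read as zero where $y^\alpha_0=0$.

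**LEMMA 7.2.** *The pair $N,S$ is an invariant integral which supports $a_0$ weakly.*

*Proof.* Let $q_\alpha\ge2$. At a point of $D_0$ with $y^\alpha_0=0$ we have $y^\alpha_1=0$. Since $\partial S/\partial y_0^\alpha$ is bounded, the corresponding term of (27) is continuous there. By Lemma 7.1, $N$ is continuous on $R_0$.

Along a solution of (1-1), (1-2), the function $S(t,X(t))$ is locally absolutely continuous. Consider an interior time at which (1-1) holds. Each coordinate of $\xi$ which vanishes at this time has zero derivative there. As $S$ is Lipschitz, such coordinates may be held equal to zero in computing the derivative of $S(t,X(t))$. In the remaining variables $S$ is of class $C^1$ near the point. So the derivative is $N$.

Where all $y^\alpha_0<0$, apply (21) to short arcs with a constant control near $u_0(t)$. This gives $L+N\ge0$ at such points. The inequality extends by continuity to all points of $R_0$ near $a_0$. ∎

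## 8. Proofs of Theorems 3.1, 3.2 and 3.3

Sufficiency in Theorems 3.1 and 3.2 follows from (3). Necessity in Theorem 3.2 is contained in Lemmas 7.1 and 7.2, since (6) was not used when all $q_\alpha\ge2$.

*Proof of necessity in Theorem 3.1.* A strong minimum is a weak one, and (6) holds, so Lemma 7.2 applies. It remains to extend (2-1) to all controls and to find $P$.

Start an arc at $(t,X_0(t)+h)$, with $h$ small and in the direction of $z$, and use the control $u_0$. Its $y$-part is that of $a_0$, so it satisfies (5-2). By (21) and (2-2),
$$S(t,X_0(t)+h)\le\int_t^{t^1}L\,d\tau+g_1(X(t^1)),$$
and by (3) equality holds for $h=0$. Differentiation in $h$ gives $S_z=\pi(t)$ along $a_0$.

Moreover $L+N$ vanishes along $a_0$, and so has a local minimum in $u$ there. Thus $u=u_0(t)$ satisfies
$$L_u+S_zF_u+(S_{\rm top},0)=0.\tag{28}$$
Comparison with $H_p=0$ shows that along $a_0$ the vector $S_{\rm top}$ equals the top part of $\zeta(t+)$.

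For $(t,x)\in D_0$, let $\zeta^*(t,x)$ be the covector whose $z$-part and top part, in the coordinates $X$, are $S_z$ and $S_{\rm top}$, and whose other components are those of $\zeta(t+)$. For those other coordinates $\dot X_i$ does not depend on $p$. Hence
$$(L+N)(t,x,p)-H(t,x,p,\zeta^*(t,x))\quad\text{is independent of }p.$$

By Lemma 7.1(d), $\zeta^*(t,x)$ is uniformly close to $\zeta(t+)$ if $\mathcal F$ is small. By (iii), $P=\Pi(t,x,\zeta^*)$ then minimizes $L+N$ over all controls. But $P$ is near $p_0(t)$, where $L+N\ge0$ is already known. This proves (2-1).

In the coordinates $u$, the function $P$ is the solution of (28) near $u_0(t)$. By (6) this solution is a smooth function of $(t,X,S_z,S_{\rm top})$. So (B) follows from Lemma 7.1(d).

For small $\epsilon$ and $\mathcal F$, the matrix $H_{pp}$ is uniformly positive on the ball $|p-p_0(t)|\le\epsilon$, and this ball contains $P$. There $L+N\ge c|p-P|^2$. Now (C) follows from (3). ∎

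*Proof of Theorem 3.3.* At a free end take $\tilde g_s=g_s$. We treat a constrained right end, the left one being symmetric. No state constraint is active near it.

Let $\mathcal M_1$ be given locally by $c(x)=0$, with $c_x$ of full rank, and write $\zeta(t^1)=\nabla g_1+\nu_0c_x$. The method of characteristics gives a smooth solution $S^\nu(t,x)$ of
$$S_t+H(t,x,\Pi(t,x,S_x),S_x)=0,\qquad S^\nu(t^1,\cdot)=g_1+\nu\cdot c,$$
for $(t,x,\nu)$ near $(t^1,x_0(t^1),\nu_0)$. Take $\tau_1$ so near $t^1$ that the last piece of $a_0$ lies in this neighborhood. That piece is a characteristic for $\nu=\nu_0$.

By (iii), $S^\nu(\tau_1,x)$ is a lower bound for the cost of every arc in the neighborhood from $(\tau_1,x)$ to $\mathcal M_1$. The characteristic through $(\tau_1,x)$ attains this bound if it ends on $\mathcal M_1$.

Differentiating the equation in $\nu$ shows that $\partial_\nu S^\nu$ is constant along characteristics. It therefore equals the value of $c$ at the end point. A second differentiation gives, along $a_0$,
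$$\partial_\nu^2S^\nu(\tau_1)=-\int_{\tau_1}^{t^1}(S_{\nu x}f_p)\,H_{pp}^{-1}\,(S_{\nu x}f_p)^T\,dt .$$
If $e$ lies in the kernel of this matrix, then $b=eS_{\nu x}$ satisfies $bf_p=0$. Differentiating the equation in $\nu$ and $x$ then gives $\dot b=-bf_x$. Also $b(t^1)=ec_x\perp\mathcal M_1$, so $e=0$ by (iv).

We may therefore solve $\partial_\nu S^\nu(\tau_1,x)=0$ for a smooth $\nu(x)$. Put $\tilde g_1(x)=S^{\nu(x)}(\tau_1,x)$. This is the least cost from $(\tau_1,x)$ to $\mathcal M_1$ within the neighborhood. It is attained on an arc depending continuously on $x$, and $\nabla\tilde g_1=\zeta(\tau_1)$ at $x_0(\tau_1)$.

Consequently $a_0$ is a strong relative minimum exactly when its restriction is one for the free end problem on $[\tau_0,\tau_1]$ with costs $\tilde g_0,\tilde g_1$. That problem satisfies (i)–(iii), and Theorem 3.1 applies. ∎

## 9. Proof of Theorem 3.4

In the examples below the control is an unrestricted scalar, $f$ is affine in $p$, and $L-p^2/2$ does not depend on $p$.

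The integrand of any invariant integral is then affine in $p$. Indeed, off the boundary, arcs whose controls alternate rapidly between two values converge uniformly to the arc with the mean control. The continuity of $S$ shows that $N$ at the mean is the mean of the two values of $N$, and this extends to $R_0$ by continuity.

Hence for every supporting integral $L+N\ge\frac12(p-P)^2$, and
$$I(a)-I(a_0)\ge\tfrac12\int|p-P(t,x)|^2\,dt.\tag{29}$$
In particular $p(t)=P(t,x(t))$ at all interior times on every minimizing arc in $\mathcal F$ with a continuous control.

*The case $q=1$.* On $[-2,2]$ take
$$\dot x=p,\qquad x\ge0,\qquad L=\tfrac12p^2+x,\qquad g_0=g_1=-g,\qquad g(x)=\tfrac13(2x)^{3/2}.$$
If $x_*$ is the least value of $x$ on an arc, then $L\ge x_*+|p|\sqrt{2(x-x_*)}$. Integrating and using the convexity of $g$, we find
$$I(a)\ge x_*\big(4-\sqrt{2x(-2)}-\sqrt{2x(2)}\big).$$
This is nonnegative when both end values are near $1/2$. For small $r\ge0$ the arcs
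$$x_r(t)=\tfrac12(r-1-t)_+^2+\tfrac12(t-1)_+^2$$
have $I=0$. Let $a_0$ be the one with $r=0$. It satisfies (i)–(iii), with $\zeta=-p_0$ and with $\mu$ the Lebesgue measure on $[-1,1]$. We obtain $P(-1,r^2/2)=-r$, which excludes every exponent greater than $1/2$.

*The case $q\ge2$.* On $[-1,1]$ take $x=(y,\dots,y^{(q-1)})$ and
$$y^{(q)}=p,\qquad y\ge-t^2,\qquad L=\tfrac12p^2,\qquad g_0=0 .$$
Let $a_0$ be given by $y=k(t)=(-1)^qt_+^{2q-1}/(2q-1)!$. If $h$ and its first $q-1$ derivatives vanish at $t=1$, Taylor's formula gives
$$\int_{-1}^1k^{(q)}(t-\tau)\,h^{(q)}(t)\,dt=h(\tau).\tag{30}$$
Consider the $q$-parameter family
$$y=Q(t)+c\,k(t-\tau),\qquad \deg Q<q,\quad Q(\tau)=-\tau^2,\quad Q'(\tau)=-2\tau,\tag{31}$$
with $Q$, $\tau$ and $c-1$ small. Its members satisfy $y+t^2\ge\frac12(t-\tau)^2$ and touch the boundary at $\tau$.

If $y+h$ is admissible and has the same terminal state as $y$, then $h(\tau)\ge0$. By (30) its integral exceeds that of $y$ by $c\,h(\tau)+\frac12\int(h^{(q)})^2$. So each member of (31) is the unique minimizer of $\int L$ for its own terminal state.

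The terminal state is a local coordinate on the family. For a tangent vector at $a_0$ has the form
$$h=\delta Q+\delta c\,k-\delta\tau\,k',\qquad h(0)=0,\qquad h'(0)=-2\,\delta\tau .$$
If its terminal state vanishes, then (30) and its $\tau$-derivative give $\int(h^{(q)})^2=-2(\delta\tau)^2$. Hence $\delta\tau=0$ and $h=0$, and so $\delta c=0$ and $\delta Q=0$.

Let $-g_1(x)$ be the value of $\int L$ on the member ending at $x$. This function is analytic. Then $I\ge0$ on admissible arcs near $a_0$, with equality on the whole family (31).

Conditions (i)–(iii) hold, with $\zeta_j=(-1)^{q-j}k^{(2q-1-j)}$ for $0\le j<q$ and with $\mu$ the unit mass at $0$. Transversality at $t=1$ follows from minimality.

Now take small $r,\varepsilon>0$ and put $c=1+\varepsilon$. For $|\tau|\le r/2$ define $Q$ by
$$Q(\tau)=-\tau^2,\qquad Q^{(j)}(r)=k^{(j)}(r)-c\,k^{(j)}(r-\tau)\quad(1\le j<q).$$
Then $Q'=O(r^{2q-2})$ on $[-r,r]$. By the intermediate value theorem, $Q'(\tau)=-2\tau$ for some $\tau=O(r^{2q-2})$. This gives a member of (31) whose state at time $r$ differs from $x_0(r)$ only in the first component. For it
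$$|x(r)-x_0(r)|=O(r^{2q-1}),\qquad |p(r)-p_0(r)|=\frac{\varepsilon\,r^{q-1}}{(q-1)!}+O(r^q).\tag{32}$$
Fix $\varepsilon$ so small that these arcs lie in $\mathcal F$ for small $r$, and let $r\to0$. This excludes every exponent greater than $(q-1)/(2q-1)$ and completes the proof of (a).

For (b), let $[t,t']$ be an interior interval not containing $0$. Let $h$ be a polynomial with state $(1,0,\dots,0)$ at $t$ and zero state at $t'$. For small $\varepsilon$ of either sign, $k+\varepsilon h$ satisfies the constraint on $[t,t']$. A supporting potential satisfies (21) along it, with equality for $\varepsilon=0$. If $S$ were of class $C^1$, we would have
$$S_y(t,x_0(t))=\int_t^{t'}k^{(q)}h^{(q)}\,d\tau=\begin{cases}0,&t<0,\\1,&t>0.\end{cases}$$
This is discontinuous at $t=0$, which proves (b).

*A proper minimum.* In either example add $\exp(-|x-x_0(t^s)|^{-2})$ to $g_s$. Conditions (i)–(iii) are unaffected. A minimizing arc near $a_0$ must now have the end states of $a_0$, and then it equals $a_0$ by strict convexity.

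Use the same comparison arcs, taking $\varepsilon=r^\kappa$ with $0<\kappa<1$ when $q\ge2$. Their excess cost is smaller than every power of $r$.

Suppose $P$ is locally Hölder in $(t,x)$ with exponent $\theta'>\theta$. Along the comparison arcs, $p-P(t,x)$ is Hölder in $t$ near the comparison time, uniformly in $r$. By (29) it is therefore smaller there than every power of $r$.

For $q=1$ this gives $r\le Cr^{2\theta'}$, which fails as $r\to0$. For $q\ge2$, (32) gives
$$r^{q-1+\kappa}\le Cr^{(2q-1)\theta'},$$
which fails as $r\to0$ if $\kappa$ is small. ∎
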